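\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{The Reach of Finite Memory: Linearization of Recurrent Forecasters and a Phase Transition at $d=1/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
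\maketitle

\begin{abstract}
Resource laws for long-memory forecasting have been proved for linear and for contractive recurrences.
We study arbitrary recurrences with $N$ internal states, driven by a Gaussian process of fractional strength $0\le d<1/2$.
Every such recurrence can be linearized: one set of $O(\log N)$ exponential modes matches its risk, up to a constant factor, on all linear targets at once.
The context and the stability margin needed to match it undergo a phase transition at $d=1/6$, that is, at Hurst index $2/3$.
Below the threshold, a margin of order $N^{-2/(1-6d)}$ suffices, and so does a context of order $N^{2/(1-6d)}\log N$.
Above it, the inverse margin and the context must in general be $e^{\Theta(N)}$, which is doubly exponential in the number of stored bits.
Long-horizon forecasting shows that these laws are sharp.
Capturing any fixed fraction of the predictable variance of fractional noise $h$ steps ahead takes $h^{1/2-3d+o(1)}$ states for $0<d\le1/6$ and $\Theta(\log h)$ states for $d>1/6$.
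The proofs combine a corona-type division estimate, an $\ell_3$ inequality for what a finite state can retain, and a hierarchy of counters that are idle most of the time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A recurrent forecaster can gate, count, and consult its position in the sequence.
It is therefore unclear how much the limits of linear state-space models say about it.
\citet{song2026} measures the cost of long memory in three resources: state dimension, context length, and stability margin.
The state law there is proved for linear recurrences and for one layer of affine gating.
The stability law assumes uniform contraction and white-noise input.
That paper notes that a recurrence fed with the long-memory process itself may inherit memory from its input, and leaves this case aside.
It is the case that arises in forecasting.

We keep a single restriction on the architecture: its state takes at most $N$ values.
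Every finite-precision recurrent network satisfies it, with $\log_2N$ the number of bits carried between tokens.
\begin{center}
\emph{How many linear modes, how much context, and how small a stability margin\\ does it take to match an arbitrary $N$-state forecaster of a long-memory process?}
\end{center}
The answer for modes has the same order at every memory strength.
The answers for context and stability change abruptly inside the stationary range.

\paragraph{Our results.}
Let $X$ be a stationary Gaussian process whose spectral density is comparable to $|1-e^{i\omega}|^{-2d}$.
First, every $N$-state forecaster is matched, up to a constant factor in risk, by a diagonal linear model with $O(\log N)$ modes (Thm.~\ref{thm:linear}).
The modes depend only on the forecaster, and they serve for every target that is linear in the past.
Second, for $d<1/6$ the modes can be kept at distance $cN^{-2/(1-6d)}$ from the unit circle, and a context of length $O(N^{2/(1-6d)}\log N)$ also matches the forecaster.
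For all $d<1/2$ the same holds with $e^{O(N)}$ in place of the power of $N$ (Thm.~\ref{thm:reach}).
Third, the least number of states that forecasts fractional noise $h$ steps ahead, to a fixed relative accuracy, is
\[
 h^{1/2-3d+o(1)}\quad\text{for }0<d\le\tfrac16,
 \qquad\qquad
 \Theta(\log h)\quad\text{for }\tfrac16<d<\tfrac12
\]
(Thm.~\ref{thm:horizon}).
This shows that both regimes of Thm.~\ref{thm:reach} are sharp (Corollary~\ref{cor:sharp}).
Finally, the polynomial bounds come from an inequality of independent interest: the part of a weighted sum of independent Gaussians that an $N$-state recurrence retains is controlled by the $\ell_3$ norm of the weights (Thm.~\ref{thm:info}).

\subsection{Related works}

\paragraph{The curse of memory.}
\citet{li2021curse} and \citet{wang2024inverse} show that stable recurrent approximation favors exponentially decaying memory.
\citet{song2026} works in forecast risk, proves that algebraic and fractional memory need $\Theta(\log^2(1/\tau))$ linear modes at risk $\tau$, and identifies the fractional geometry used below.
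We assume no linearity, smoothness, or contraction, and our first two theorems hold for every linear target.

\paragraph{Bit budgets for recurrent states.}
Information arguments bound the state needed for copying \citep{jelassi2024} and for carrying long-range mutual information \citep{chen2025}.
\citet{feng2026} determine the memory of finite-state machines with a free clock for two-state hidden Markov sources and for window counts.
\citet{wu2026} do so for Gaussian mean estimation, tracking the same conditional-score recursion as App.~\ref{app:info} with a different potential.
Our machine model is essentially the one in these two papers.

\paragraph{The coin problem.}
The closest work concerns detecting the bias of $n$ independent coins with few states \citep{brody2010,steinberger2013,bgw2020}.
\citet{bgz2021} found a threshold at bias $n^{-1/3}$ between logarithmic and polynomial width.
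This is the origin of our threshold, since the local mean of a fractional process over $n$ steps has size $n^{d-1/2}$.
Our counters adapt their idea of a recursive majority that keeps no stack, and here they must work under noise that is correlated at every scale.
Inequality~\eqref{eq:l3} is a weighted form of their lower bound, with explicit dependence on the width and a different proof.
Inequality~\eqref{eq:lp} uses the collision and restriction method of \citet{brody2010} and \citet{steinberger2013}.

\paragraph{Corona and ideal theorems.}
To pass from single exponential averages to all linear targets we divide in an ideal of bounded analytic functions.
This is the setting of the corona theorem \citep{carleson1962} and of Wolff's ideal theorem \citep{garnett2007}; see \citet{treil2007} for sharper versions.
Lem.~\ref{lem:division} is a known type of estimate.
We prove it by Wolff's method because we need an absolute constant.

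\section{Finite-State Forecasting as a Resource Problem}
\label{sec:setup}

\subsection{Forecast-risk geometry}
Let $(X_t)_{t\in\mathbb Z}$ be a real centered stationary Gaussian process with spectral density
\begin{equation}
 f_X(\omega)=|1-e^{i\omega}|^{-2d}g(\omega),
 \qquad 0<m\le g\le M<\infty,\qquad 0\le d<\tfrac12 .
 \label{eq:spectrum}
\end{equation}
The case $d=0$ covers all regular spectra, and $g\equiv1$ is fractional noise.
We identify a kernel $a=(a_j)_{j\ge0}$, possibly complex, with $a(z)=\sum_ja_jz^j$, and put
\[
 X_t(a)=\sum_{j\ge0}a_jX_{t-j},
 \qquad
 \|a\|_{(d)}^2=\frac1{2\pi}\int_{-\pi}^{\pi}|a(e^{i\omega})|^2|1-e^{i\omega}|^{-2d}\dd\omega .
\]
A \emph{target} is a kernel with $\|a\|_{(d)}<\infty$.
Then $X_t(a)$ is defined as an $L_2$ limit, and its variance lies between $m\|a\|_{(d)}^2$ and $M\|a\|_{(d)}^2$.
The Bayes forecast of $X_{t+h}$ is of this form for every $h$.

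\subsection{Forecasters and linear resources}
An \emph{$N$-state forecaster} $S$, with $N\ge2$, has a random seed $R$ independent of $X$, an initial state $S_0$ determined by $R$, and measurable updates
\[
 S_t=F_t(S_{t-1},X_t,R)\in\{1,\dots,N\},\qquad t\ge1 .
\]
The time index and the seed are free, and so is the readout.
The risk on a target $a$ is therefore
\[
 \cE_S(a)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\bigl|X_t(a)-\E[X_t(a)\mid S_t,R]\bigr|^2 .
\]
When $a$ is a Bayes kernel, this is the excess forecast risk of the best readout.

For a finite set $\Lambda$ of modes in the open unit disc $\D$, let $\cE_\Lambda(a)$ be the minimum of $\E|X_t(a-v)|^2$ over kernels $v_j=\sum_{\lambda\in\Lambda}c_\lambda\lambda^j$.
This is the risk of a diagonal state-space model with state dimension $|\Lambda|$ and stability margin $\delta(\Lambda)=1-\max_{\lambda\in\Lambda}|\lambda|$, where $\delta(\emptyset)=1$.
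Let $\cE^{(L)}(a)$ be the same minimum over kernels supported on $\{0,\dots,L-1\}$.
Since $X$ is Gaussian, no model with context $L$ does better.

Logarithms are natural.
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $M/m$.
Table~\ref{tab:laws} summarizes the results.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}llll@{}}
\toprule
Resource & $0<d<1/6$ & $1/6<d<1/2$ & Statement\\
\midrule
Modes to match any $N$-state forecaster & $\Theta(\log N)$ & $\Theta(\log N)$ & Thm.~\ref{thm:linear}\\
Inverse margin of those modes & $N^{2/(1-6d)+o(1)}$ & $e^{\Theta(N)}$ & Thm.~\ref{thm:reach}, Cor.~\ref{cor:sharp}\\
Context to match any $N$-state forecaster & $N^{2/(1-6d)+o(1)}$ & $e^{\Theta(N)}$ & Thm.~\ref{thm:reach}, Cor.~\ref{cor:sharp}\\
States to forecast $h$ steps ahead & $h^{1/2-3d+o(1)}$ & $\Theta(\log h)$ & Thm.~\ref{thm:horizon}\\
\bottomrule
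\end{tabular}
\caption{The resource laws on the two sides of the threshold. To match a forecaster means to attain its risk on every target, up to a sufficiently large constant factor.}
\label{tab:laws}
\end{table}

\section{State Complexity of Arbitrary Recurrences}
\label{sec:state}

A nonlinear recurrence need not have finite Hankel rank, so rank arguments do not apply to it.
Two weaker properties remain.
Its state carries at most $\log N$ nats about the past, and information that it has discarded cannot return.
These are enough to recover a linear model.

\begin{theorem}[Linearization of finite-state forecasters]
\label{thm:linear}
Assume \eqref{eq:spectrum}.
For every $N$-state forecaster $S$ and every $x>0$ there is a set $\Lambda\subset\D$ such that
\[
 |\Lambda|\le\frac{8\log N}{x}
 \qquad\text{and}\qquad
 \cE_\Lambda(a)\le Ce^{4x}\,\cE_S(a)\quad\text{for every target }a .
\]
\end{theorem}

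For fixed $x$ the order $\log N$ is optimal.
A forecaster with $e^{O(r)}$ states can store the last $r$ observations to any fixed precision, and a subspace that approximates $r$ coordinate vectors with squared $\ell_2$ error at most $1/2$ has dimension at least $r/2$.

The theorem transfers lower bounds for linear models to all finite-precision architectures.
For example, take $x=\frac18\log(1/\tau)$ and apply the bound of \citet{song2026} for one-step forecasting of fractional noise, counting a complex mode as two real states.
A network whose units hold $O(\log(1/\tau))$ bits then needs $\Omega(\log^2(1/\tau))$ units to reach risk $\tau$, whatever its depth or gating.

The proof writes the averaged error covariance of $S$ in terms of a bounded analytic function.
A determinant inequality limits the number of modes that a greedy procedure can select, and a division estimate shows that these modes suffice.
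App.~\ref{app:linear} gives the details.

\section{Context and Stability Complexity}
\label{sec:reach}

Thm.~\ref{thm:linear} does not say how slow the modes are.
Define
\begin{equation}
 T_d(N)=
 \begin{cases}
 C_0\,N^{2/(1-6d)}, & 0\le d<1/6,\\
 e^{C_0N}, & 1/6\le d<1/2,
 \end{cases}
 \label{eq:reach}
\end{equation}
where $C_0$ is a sufficiently large constant depending on $d$.

\begin{theorem}[Reach of a finite state]
\label{thm:reach}
Assume \eqref{eq:spectrum} and put $L=4\lceil T_d(N)\log N\rceil$.
For every $N$-state forecaster $S$ there is $\Lambda\subset\D$ with $|\Lambda|\le8\log N$ and $\delta(\Lambda)\ge1/T_d(N)$ such that, for every target $a$,
\[
 \cE_\Lambda(a)\le C\,\cE_S(a)
 \qquad\text{and}\qquad
 \cE^{(L)}(a)\le C\,\cE_S(a).
\]
\end{theorem}

Neither bound has an additive error, so both remain informative at arbitrarily high accuracy.
The greedy procedure only selects modes whose exponential averages $S$ estimates well.
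App.~\ref{app:reach} shows that such an average has timescale at most $T_d(N)$.

\section{A Phase Transition in Long-Horizon Forecasting}
\label{sec:horizon}

\subsection{The number of states at horizon $h$}
In this section $X$ is fractional noise with $0<d<1/2$.
Let $a^h$ be the kernel of $\E[X_{t+h}\mid X_s,\,s\le t]$.
The predictable variance $\|a^h\|_{(d)}^2$ has order $h^{2d-1}$.
For $0<\eps<1$, let $N_\eps(h)$ be the least number of states of a forecaster with $\cE_S(a^h)\le\eps\|a^h\|_{(d)}^2$.

\begin{theorem}[State count for long-horizon forecasting]
\label{thm:horizon}
Fix $d$ and $\eps$.
There are $c,C>0$, depending on both, such that as $h\to\infty$,
\begin{align*}
 c\,h^{1/2-3d}&\le N_\eps(h)\le h^{1/2-3d+o(1)} &&\text{if }0<d<1/6,\\
 c\log h&\le N_\eps(h)\le h^{o(1)} &&\text{if }d=1/6,\\
 c\log h&\le N_\eps(h)\le C\log h &&\text{if }1/6<d<1/2 .
\end{align*}
The upper bounds are attained by deterministic forecasters with periodic updates.
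\end{theorem}

Stronger long memory thus makes the distant future cheaper to forecast.
Above the threshold, the cost is $\log_2\log h+O(1)$ bits.

The construction is a hierarchy of majority counters.
A counter consults the level below only when its own value belongs to a group named by the clock.
While the lower level runs, only the position inside that group has to be stored.
Most observations are ignored, and long memory makes the loss affordable.
For $d>1/6$ the groups can be single values, so the state counts of the levels add instead of multiplying.
App.~\ref{app:horizon} contains the proof.

\subsection{Sharpness of the context and stability laws}
\begin{corollary}[Sharpness]
\label{cor:sharp}
Fix $0<d<1/2$ and $A\ge1$.
For every large $N$ there are an $N$-state forecaster $S$ of fractional noise and a horizon $h$ such that
\[
 \cE^{(L)}(a^h)\le A\cE_S(a^h)\ \Rightarrow\ L\ge ch,
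 \qquad
 \cE_\Lambda(a^h)\le A\cE_S(a^h)\ \Rightarrow\ \frac{|\Lambda|^{3/2}}{\delta(\Lambda)}\ge ch .
\]
Here $h\ge N^{2/(1-6d)-o(1)}$ if $d<1/6$, $h$ is superpolynomial in $N$ if $d=1/6$, and $h\ge e^{cN}$ if $d>1/6$.
The constant $c$ depends on $d$ and $A$.
\end{corollary}

Together with Thm.~\ref{thm:reach}, this gives a dichotomy for fractional noise.
Every $B$-bit recurrence is matched by a diagonal model with $O(B)$ modes and margin $2^{-O(B)}$ if and only if $d<1/6$.

\section{Information Retained by a Finite State}
\label{sec:info}

\begin{theorem}[Finite-state inequalities]
\label{thm:info}
Let $Z_1,\dots,Z_n$ be independent standard Gaussians, independent of $R$, and let $S_t=F_t(S_{t-1},Z_t,R)\in\{1,\dots,N\}$, with $S_0$ determined by $R$.
For real weights $\alpha$, put $A=\E[\sum_j\alpha_jZ_j\mid S_n,R]$.
Then
\begin{align}
 (\E A^2)^{1/2}&\le3N^{1/3}\|\alpha\|_3,\label{eq:l3}\\
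 (\E A^2)^{1/2}&\le(Cp)^N\|\alpha\|_p\qquad(2\le p<\infty),\label{eq:lp}
\end{align}
where $C$ is an absolute constant.
\end{theorem}

The quantity $\E A^2$ is the Fisher information in the final state about a shift of the input mean in the direction $\alpha$.
For constant weights, \eqref{eq:l3} says that a drift over $n$ steps is invisible unless its size is at least of order $(Nn)^{-1/3}$.
Equating this with $n^{d-1/2}$ gives $N=n^{1/2-3d}$.
The proof uses a potential that does not increase when states merge and grows only when a state of small probability splits.
It is given in App.~\ref{app:info}.

\section{Discussion and Limitations}
The three resources behave differently once the architecture is unrestricted.
Linear state dimension is controlled by the number of stored bits at every memory strength.
Context and inverse margin are singly exponential in the number of bits below $d=1/6$ and can be doubly exponential above it.
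The effect that \citet{song2026} set aside, memory inherited from the input, is therefore large.

Several questions remain open.
We do not determine the order of $N_\eps(h)$ at $d=1/6$, and a factor $h^{o(1)}$ separates the bounds below the threshold.
All impossibility results allow a free clock, and the construction uses one.
We do not know whether a time-homogeneous recurrence can achieve the same savings.
The linear models in Thms.~\ref{thm:linear} and~\ref{thm:reach} lose a constant factor in risk, and we do not bound their readout weights.
The input is scalar and Gaussian, and nothing is claimed about training.

\appendix

\section{Predictive-Risk and Hardy-Space Preliminaries}
\label{app:prelim}

\subsection{Notation and external inputs}
Integrals over the unit circle $\T$ use normalized arc length.
We identify $\ell_2$ with the Hardy space $H^2$, write $P_+$ for the orthogonal projection of $L_2(\T)$ onto $H^2$, and write $U$ for multiplication by $z$ on $H^2$.
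The normalized exponential kernel is
\[
 \kappa_\lambda(z)=\frac{\sqrt{1-|\lambda|^2}}{1-\bar\lambda z},
 \qquad
 \ip y{\kappa_\lambda}=\sqrt{1-|\lambda|^2}\,y(\lambda).
\]
It corresponds to the mode $\bar\lambda$.
For a finite Blaschke product $b$, put $K_b=H^2\ominus bH^2$.
Then
\begin{equation}
 \dist(y,K_b)=\|P_+(\bar by)\|_2,
 \qquad
 \dist(\kappa_\lambda,K_b)=|b(\lambda)| .
 \label{eq:model}
\end{equation}
If $b$ has simple zeros $\lambda_i$, then $K_b$ is spanned by the $\kappa_{\lambda_i}$.
If $b=z^L$, it consists of the polynomials of degree below $L$.
Finally, let $\psi(z)=(1-z)^{-d}=\sum_j\psi_jz^j$.

\begin{fact}[\citealp{hmw1973}]
\label{fact:riesz}
For $0\le d<1/2$, the projection $P_+$ is bounded on $L_2(\T,|\psi|^2)$.
\end{fact}

\begin{fact}[\citealp{hosking1981}]
\label{fact:farima}
For $0<d<1/2$, we have $\psi_j\asymp(1+j)^{d-1}$.
The autocovariance $\gamma(j)$ of fractional noise is positive and decreasing for $j\ge0$, and $\gamma(j)\asymp(1+j)^{2d-1}$.
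\end{fact}

\subsection{Reduction to fractional noise}
Under \eqref{eq:spectrum} we may write $X=\sqrt m\,X^0+X^1$, where $X^0$ is fractional noise and $X^1$ is an independent Gaussian process.
Adding $X^1$ to the seed turns $S$ into an $N$-state forecaster of $X^0$, whose risk on any target $a$ is at most $\cE_S(a)/m$.
Linear risks under $X$ are at most $M$ times those under $X^0$.
It therefore suffices to prove Thms.~\ref{thm:linear} and~\ref{thm:reach} for fractional noise, and we assume $g\equiv1$ from now on.

The spectral density is then at least $1/2$.
On an extended probability space we may thus write
\begin{equation}
 X=\tfrac12Z+X',
 \label{eq:white}
\end{equation}
where $Z$ is standard Gaussian white noise, $X'$ is Gaussian, and $Z$, $X'$, $R$ are independent.

\subsection{Backward innovations}
By time reversal, $X_t=\sum_{j\ge0}\psi_jW_{t+j}$ for a standard Gaussian white noise $W$ that lies in the closed linear span of $X$.
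For a target $a$ put $\cJ a=P_+(\bar\psi a)$.
Expanding the convolution gives
\begin{equation}
 X_t(a)=W_t(\cJ a)+\text{a linear function of }(W_s)_{s>t}.
 \label{eq:backward}
\end{equation}

\begin{lemma}[Change of coordinates]
\label{lem:coordinates}
We have $\|\cJ a\|_2\le\|a\|_{(d)}\le C\|\cJ a\|_2$.
The map $\cJ$ commutes with $U^*$.
It maps $K_b$ onto itself if $b$ has simple zeros or $b=z^L$.
\end{lemma}

\begin{proof}
The first inequality holds because $\|\bar\psi a\|_2=\|a\|_{(d)}$.
The function $\bar\psi a-\cJ a$ has only negative frequencies, and so does its product with the bounded antianalytic function $1/\bar\psi$.
Hence $a=P_+(\cJ a/\bar\psi)$, and Fact~\ref{fact:riesz} gives the second inequality.
Since $(\cJ a)_l=\sum_i\psi_ia_{l+i}$, the map commutes with $U^*$, is unitriangular on polynomials, and multiplies $\kappa_\lambda$ by $\overline{\psi(\lambda)}\ne0$.
\end{proof}

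\section{Information Retained by a Finite State}
\label{app:info}

We first treat deterministic recurrences $S_t=F_t(S_{t-1},\epsilon_t)$ with $N$ states, driven by independent uniform signs $\epsilon_1,\dots,\epsilon_n$.

\subsection{The cubic inequality for signs}
\begin{lemma}
\label{lem:cubic}
If $A_n=\E[\sum_j\alpha_j\epsilon_j\mid S_n]$, then $(\E A_n^2)^{1/2}\le2N^{1/3}\|\alpha\|_3$.
\end{lemma}

\begin{proof}
After flipping signs we may assume $\alpha_j\ge0$, and we may assume $\alpha\ne0$.
Fix $\eta>0$.
For a real function $A$ on the cube $\{\pm1\}^n$ define
\[
 \Psi(A)=\max_B\bigl\{2\E[AB]-\E B^2-2\eta\,\E|B(x)-B(y)|\bigr\},
\]
where $B$ ranges over real functions on the cube and $x,y$ are independent uniform points.
This maximization is the convex clustering problem of \citet{hocking2011}.

\emph{The maximizer.}
By strict concavity the maximizer $B$ is unique.
It satisfies
\begin{equation}
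 A(x)-B(x)=2\eta\,\E_y\sigma(x,y),
 \label{eq:foc}
\end{equation}
where $\sigma$ is antisymmetric, $|\sigma|\le1$, and $\sigma(x,y)=\sgn(B(x)-B(y))$ whenever $B(x)\ne B(y)$.
Suppose $B(x)>B(x')$.
For every $y$, either $\sigma(x,y)=1$ or $\sigma(x',y)=-1$, so $\sigma(x,y)\ge\sigma(x',y)$.
By \eqref{eq:foc}, $A(x)>A(x')$.
Thus $B=\beta(A)$ for a nondecreasing function $\beta$.

Let $E,E'$ be nonempty events on which $A$ takes constant values $s,s'$, and suppose $\beta(s)>\beta(s')$.
Average \eqref{eq:foc} over $x\in E$ and over $x'\in E'$, and subtract.
On $E\times E$ the function $\sigma$ averages to zero, while $\sigma(x',y)=-1$ for $y\in E$.
So the points $y\in E$ contribute $\Pr(E)$ to the averaged $\E_y[\sigma(x,y)-\sigma(x',y)]$.
Likewise the points of $E'$ contribute $\Pr(E')$, and all other points contribute a nonnegative amount.
Therefore
\begin{equation}
 \beta(s)-\beta(s')\le s-s'-2\eta\{\Pr(E)+\Pr(E')\}.
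 \label{eq:sticky}
\end{equation}

\emph{One update.}
Put $A_t=\E[\sum_{j\le t}\alpha_j\epsilon_j\mid S_t]$ and $A_t^+=A_{t-1}+\alpha_t\epsilon_t$.
The tower property gives $A_t=\E[A_t^+\mid S_t]$.
The maximizer for $A_t$ is a function of $S_t$, so it has the same inner product with $A_t$ and with $A_t^+$.
Hence $\Psi(A_t)\le\Psi(A_t^+)$.

Now let $B$ be the maximizer for $A_t^+$, and let $p_i=\Pr(S_{t-1}=i)$.
Use $B$ as a competitor for $A_{t-1}$, and apply \eqref{eq:sticky} to the events $\{S_{t-1}=i,\ \epsilon_t=\pm1\}$.
This gives
\[
 \Psi(A_t^+)-\Psi(A_{t-1})
 \le2\alpha_t\E[\epsilon_tB]
 \le\alpha_t\sum_{i=1}^Np_i(2\alpha_t-2\eta p_i)_+
 \le\frac{N\alpha_t^3}{2\eta}.
\]

\emph{Conclusion.}
Since $\Psi(0)=0$, summing gives $\Psi(A_n)\le N\|\alpha\|_3^3/(2\eta)$.
Put $\nu=(\E A_n^2)^{1/2}$.
We have $\E|A_n(x)-A_n(y)|\le\sqrt2\,\nu$, so testing with nonnegative multiples of $A_n$ gives $\Psi(A_n)\ge(\nu-\sqrt2\eta)_+^2$.
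The choice $\eta=\frac12N^{1/3}\|\alpha\|_3$ yields $\nu\le(1+2^{-1/2})N^{1/3}\|\alpha\|_3$.
\end{proof}

\subsection{Higher exponents for signs}
Say that $B$ has \emph{width $N$} if it is a real function of $(S_{n-1},\epsilon_n)$ for some $N$-state recurrence.
Write $\widehat B(j)=\E[\epsilon_jB]$.

\begin{lemma}
\label{lem:restriction}
Let $2\le p<\infty$ and $p'=p/(p-1)$.
If $B$ has width $N$, then
\[
 \|\widehat B\|_{p'}\le(Cp)^{N-1}(\E|B|^{p'})^{1/p'},
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
We use induction on $N$.
For $N=1$ only $\widehat B(n)$ can be nonzero, and $|\widehat B(n)|\le\E|B|$.

\emph{Collisions.}
For $j<n$, let $V_j(s)$ be the expected output when the recurrence is started from state $s$ at time $j$.
Then
\[
 \widehat B(j)=\tfrac12\sum_s\Pr(S_{j-1}=s)\{V_j(F_j(s,1))-V_j(F_j(s,-1))\}.
\]
Exchanging $F_j(s,1)$ and $F_j(s,-1)$ changes neither the laws of the states and of $B$, nor the functions $V_i$, nor $\widehat B(n)$.
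Order the states at time $j$ by $V_j$, breaking ties arbitrarily, and make exchanges so that $F_j(s,1)\succeq F_j(s,-1)$ for all $s$ and all $j<n$.
No $|\widehat B(j)|$ decreases, so we may assume this ordering.
If both maps $F_j(\cdot,\pm1)$ are permutations, the ordering forces them to be equal, and we delete the irrelevant variable $\epsilon_j$.
Every remaining $j<n$ has a sign $\epsilon_j^*$ such that $F_j(\cdot,\epsilon_j^*)$ takes at most $N-1$ values.

\emph{Restriction.}
In a first stage, fix each variable $j<n$ to a uniform sign, independently with probability $1/2$.
Call $j$ a cut if it is fixed to $\epsilon_j^*$.
The cuts divide the indices into runs.
In a second stage, keep one uniformly chosen unfixed variable in each run that has one, and fix all the others to uniform signs.
Let $B^\circ$ be the resulting function, with $\widehat{B^\circ}(j)=0$ for fixed $j$.
A cut lies between any two kept variables, so $B^\circ$ has width $N-1$.
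Completing the restriction with uniform signs gives a uniform input, so $\E|B^\circ|^{p'}=\E|B|^{p'}$.

If $j$ is unfixed after the first stage, let $\ell_j$ be the number of unfixed variables in its run.
Otherwise put $\ell_j=0$.
Each index below $n$ is a cut with probability $1/4$, independently, so $(\E\ell_j^p)^{1/p}\le C'p$.
Within each stage, the set of variables being fixed is independent of the signs assigned to them.
An unfixed $j$ survives the second stage with probability $1/\ell_j$.
Consequently
\[
 \E[\ell_j\widehat{B^\circ}(j)]=\pi_j\widehat B(j),
\]
where $\pi_j\ge1/2$ is the probability that $j$ survives the first stage.
H\"older's inequality gives $|\widehat B(j)|^{p'}\le(2C'p)^{p'}\E|\widehat{B^\circ}(j)|^{p'}$.
Sum over $j$ and apply the induction hypothesis to $B^\circ$, with $C=2C'$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:info}}
For signs, $\E A_n^2=\sum_j\alpha_j\widehat{A_n}(j)$.
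Since $p'\le2$, Lem.~\ref{lem:restriction} and H\"older's inequality give $(\E A_n^2)^{1/2}\le(Cp)^{N-1}\|\alpha\|_p$.

For Gaussians, write $Z_j=\epsilon_j|Z_j|$ and condition on $R$ and on all the $|Z_j|$.
The extra conditioning can only increase $\E A^2$.
It leaves a deterministic recurrence driven by signs, with weights $\alpha_j|Z_j|$.
By Jensen's inequality,
\[
 \E\|(\alpha_jZ_j)_j\|_p^2\le(\E|Z_1|^p)^{2/p}\|\alpha\|_p^2 .
\]
Since $(\E|Z_1|^3)^{1/3}<3/2$ and $(\E|Z_1|^p)^{1/p}\le\sqrt p$, both inequalities follow.
\qed

\medskip
Below we write $\Gamma_p(N)$ for the best constant in $(\E A^2)^{1/2}\le\Gamma_p(N)\|\alpha\|_p$.

\section{Linearization of Finite-State Forecasters}
\label{app:linear}

\subsection{The error operator}
We give the readout access to the future, which can only lower its risk.
Let $\cG_t=\sigma(S_t,R,(W_s)_{s>t})$, and define an operator $0\preceq Q_t\preceq I$ on $H^2$ by
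\[
 \ip{Q_ty}y=\E\bigl|W_t(y)-\E[W_t(y)\mid\cG_t]\bigr|^2 .
\]
Let $Q$ be a weak operator limit of a subsequence of $n^{-1}\sum_{t=1}^nQ_t$.
By \eqref{eq:backward},
\begin{equation}
 \ip{Q\cJ a}{\cJ a}\le\cE_S(a)\qquad\text{for every target }a .
 \label{eq:Qrisk}
\end{equation}
Put $q(\lambda)=\ip{Q\kappa_\lambda}{\kappa_\lambda}$.
This is the relative error of the forecaster on one exponential average.

\begin{lemma}[Structure of the error operator]
\label{lem:Q}
\leavevmode
\begin{enumerate}
\item[(i)] The compression of $Q$ to any finite-dimensional subspace has determinant at least $N^{-2}$. In particular $Q\succeq N^{-2}I$.
\item[(ii)] There is an analytic $u:\D\to\ell_2$ with $\|u(\lambda)\|^2=q(\lambda)$ and $\ip{Qy}y=\|P_+(\bar uy)\|_2^2$ for all $y\in H^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose first that the subspace $V$ has an orthonormal basis of real sequences $y_i$.
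The vector $\xi=(W_t(y_i))_i$ is standard Gaussian and is independent of $R$ and $(W_s)_{s>t}$.
Its mutual information with $\cG_t$ is therefore at most $\log N$.
The Gaussian law maximizes entropy for a given covariance, so the same information is at least $-\frac12\log\det(Q_t|_V)$.
Concavity of $\log\det$ carries the bound to averages, and continuity carries it to $Q$.
A general $V$ lies in a subspace $V'$ with a real basis.
Eigenvalue interlacing and $Q\preceq I$ give $\det(Q|_V)\ge\det(Q|_{V'})$.

(ii) The observation $X_t$ is a function of $(W_s)_{s\ge t}$, so $\cG_t\subset\cG_{t-1}$.
Also $W_t(y)=y_0W_t+W_{t-1}(U^*y)$, and $W_t$ is $\cG_{t-1}$-measurable.
Hence $Q_t\succeq UQ_{t-1}U^*$, and $\Delta=Q-UQU^*$ is positive semidefinite.
Put $u_\nu=\Delta^{1/2}z^\nu$ for $\nu\ge0$.
Since $U^{*n}y\to0$, telescoping gives
\[
 \ip{Qy}y=\sum_{n\ge0}\|\Delta^{1/2}U^{*n}y\|_2^2=\sum_{\nu,n\ge0}|\ip y{z^nu_\nu}|^2 .
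\]
For $y=\kappa_\lambda$ this reads $q(\lambda)=\sum_\nu|u_\nu(\lambda)|^2$.
So $u=(u_\nu)_\nu$ is bounded, and the double sum equals $\|P_+(\bar uy)\|_2^2$.
\end{proof}

\subsection{From single modes to all targets}
\begin{lemma}[Division estimate]
\label{lem:division}
If $b$ is analytic on $\D$ and $|b|^2\le q$, then $\|P_+(\bar b^4y)\|_2\le29\,\ip{Qy}y^{1/2}$ for all $y\in H^2$.
\end{lemma}

\begin{proof}
We prove $\|P_+(\bar b^4y)\|_2\le29\|P_+(\bar uy)\|_2$ for any nonvanishing analytic $u$ with $|b|\le\|u\|\le1$, writing $q=\|u\|^2$.
By dilation and dominated convergence we may assume that $u$ and $b$ are analytic across $\T$.
We may also assume that $y$ is a polynomial.
Put $G=P_+(\bar uy)$.
It suffices to show $|\int_\T b^4\chi\bar y|\le29\|G\|_2$ for polynomials $\chi$ with $\|\chi\|_2\le1$.

On $\T$ we have $u\bar y=\bar G+H$, where $H$ is analytic across $\T$ and $H(0)=0$.
Taking the $\ell_2$ inner product with $u$ gives $\bar y=(\ip{\bar G}u+\ip Hu)/q$.
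The first term contributes at most $\|G\|_2$ to the integral.
The second contributes $\int_\T\Theta$, where $\Theta=b^4\chi\ip Hu/q$.
Since $\Theta(0)=0$, Green's formula gives
\[
 \int_\T\Theta=\int_\D\partial\bar\partial\Theta\dd\mu,
 \qquad
 \dd\mu=\frac2\pi\log\frac1{|z|}\dd(\text{area}).
\]

Let $\Omega=H\wedge u$, where $\ip{x\wedge v}{x'\wedge v'}=\ip x{x'}\ip v{v'}-\ip x{v'}\ip v{x'}$.
This function is analytic, and on $\T$ it equals $-\bar G\wedge u$.
Hence $\|\Omega\|_2\le\|G\|_2$.
Direct differentiation gives
\[
 \bar\partial\Theta=q^{-2}\ip{b^4\chi\Omega}{u'\wedge u}.
\]
Both $\|u'\wedge u\|$ and $|\partial q|$ are at most $q^{1/2}\|u'\|$.
Using $|b|^2\le q\le1$ we obtain
\[
 |\partial\bar\partial\Theta|
 \le\|u'\|\,|\chi'|\,\|\Omega\|+\|u'\|\,|\chi|\,\|\Omega'\|
 +4\|u'\|\,|b'|\,|\chi|\,\|\Omega\|+2\|u'\|^2|\chi|\,\|\Omega\| .
\]
For a Hilbert-valued analytic $V$, the Littlewood--Paley identity gives $\int\|V'\|^2\dd\mu\le\|V\|_2^2$.
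Since $u'\otimes V=(u\otimes V)'-u\otimes V'$, it also gives $\int\|u'\|^2\|V\|^2\dd\mu\le4\|V\|_2^2$, and the same holds with $b$ in place of $u$.
By Cauchy--Schwarz, the four terms integrate to at most $(2+2+16+8)\|G\|_2$.
\end{proof}

\subsection{Greedy choice of the modes}
\begin{lemma}
\label{lem:greedy}
For every $x>0$ there is a Blaschke product $\tilde b$ with at most $8x^{-1}\log N$ zeros, all simple and all in $\{q<e^{-x}\}$, such that $\dist(y,K_{\tilde b})\le30e^{2x}\ip{Qy}y^{1/2}$ for all $y\in H^2$.
\end{lemma}

\begin{proof}
Start from $b_0=1$.
As long as some $\lambda\in\D$ satisfies $|b_{n-1}(\lambda)|^2>e^xq(\lambda)$, call it $\lambda_n$, and let $b_n$ be the Blaschke product with zeros $\lambda_1,\dots,\lambda_n$.
These points are distinct and lie in $\{q<e^{-x}\}$.
By \eqref{eq:model}, the Gram determinant of $\kappa_{\lambda_1},\dots,\kappa_{\lambda_n}$ is $\prod_j|b_{j-1}(\lambda_j)|^2$.
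Lem.~\ref{lem:Q}(i) and Hadamard's inequality give
\[
 N^{-2}\le\frac{\det[\ip{Q\kappa_{\lambda_i}}{\kappa_{\lambda_j}}]}{\det[\ip{\kappa_{\lambda_i}}{\kappa_{\lambda_j}}]}
 \le\prod_{j=1}^n\frac{q(\lambda_j)}{|b_{j-1}(\lambda_j)|^2}\le e^{-nx}.
\]
The procedure therefore stops after at most $2x^{-1}\log N$ steps, with a product $b$ such that $|b|^2\le e^xq$ on $\D$.
Lem.~\ref{lem:division}, applied to $e^{-x/2}b$, gives $\|P_+(\bar b^4y)\|_2\le29e^{2x}\ip{Qy}y^{1/2}$.

Move the zeros of $b^4$ slightly inside the open set $\{q<e^{-x}\}$, so that they become distinct and the new product satisfies $\|\tilde b-b^4\|_\infty\le1/N$.
This adds at most $\|y\|_2/N\le\ip{Qy}y^{1/2}$ to the bound.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:linear}}
Let $\Lambda$ consist of the conjugates of the zeros of $\tilde b$.
By Lemmas~\ref{lem:coordinates} and~\ref{lem:greedy} and by \eqref{eq:Qrisk},
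\[
 \cE_\Lambda(a)=\min_{v\in K_{\tilde b}}\|a-v\|_{(d)}^2
 \le C\dist(\cJ a,K_{\tilde b})^2
 \le Ce^{4x}\cE_S(a).
\]
This holds for every target $a$.
\qed

\section{Context and Stability Complexity}
\label{app:reach}

\subsection{Slow modes cannot be retained}
\begin{lemma}
\label{lem:slow}
There is $c_0\in(0,1/4]$, depending only on $d$, such that $q(\lambda)\le c_0$ implies $1-|\lambda|\ge1/T_d(N)$.
\end{lemma}

\begin{proof}
Put $\delta=1-|\lambda|$ and $v=(1-z)^d\kappa_\lambda$.
We bound $\ip{(I-Q)v}v$ from both sides.

We have $\ip v{\kappa_\lambda}=(1-\lambda)^d$.
Since $|1-z|^{2d}\le|1-\lambda|^{2d}+|z-\lambda|^{2d}$ and $2d<1$,
\[
 \|v\|_2^2\le|1-\lambda|^{2d}+(1-|\lambda|^2)\int_\T|z-\lambda|^{2d-2}\le C_1|1-\lambda|^{2d}
\]
for some $C_1\ge1$.
Take $c_0=1/(4C_1)$.
Then $|\ip{Qv}{\kappa_\lambda}|\le\|v\|_2\,q(\lambda)^{1/2}\le\frac12|1-\lambda|^d$, and so
\begin{equation}
 \ip{(I-Q)v}v^{1/2}\ge|\ip{(I-Q)v}{\kappa_\lambda}|\ge\tfrac12|1-\lambda|^d\ge\tfrac12\delta^d .
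 \label{eq:retained}
\end{equation}

In the other direction, $\E[W_t(v)X_{t-j}]$ is the $j$th coefficient of $\psi v=\kappa_\lambda$ for $j\ge0$, and it vanishes for $j<0$.
By \eqref{eq:white}, the variable $2Z_t(\kappa_\lambda)$ has the same covariances with $X$.
Hence $W_t(v)=2\E[Z_t(\kappa_\lambda)\mid X,R]$.
Since $\cG_t\subset\sigma(X,R)$,
\[
 \ip{(I-Q_t)v}v=4\,\E\bigl|\E[Z_t(\kappa_\lambda)\mid\cG_t]\bigr|^2 .
\]
Regard $R'=(R,X',(Z_s)_{s>t})$ as a seed.
The variables $(W_s)_{s>t}$ are functions of $(X_s)_{s>t}$, so $\cG_t\subset\sigma(S_t,R')$.
Given $R'$, the forecaster is an $N$-state recurrence reading $Z_1,\dots,Z_t$, and it is independent of the earlier $Z_s$.
Apply Thm.~\ref{thm:info} to the real and imaginary parts, and average over $t$.
With \eqref{eq:retained} and $\|\kappa_\lambda\|_p\le(2\delta)^{1/2-1/p}$, where the norm is that of the coefficient sequence, this gives
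\[
 \delta^{-(1/2-1/p-d)}\le C\,\Gamma_p(N).
\]
For $d<1/6$ take $p=3$, which gives $\delta^{-(1/6-d)}\le CN^{1/3}$.
For $d\ge1/6$ take $p=4/(1-2d)$, which gives $\delta^{-1}\le e^{CN}$.
Both agree with \eqref{eq:reach}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:reach}}
Take the set $\Lambda$ from the proof of Thm.~\ref{thm:linear} with $x=\log(1/c_0)\ge1$.
The zeros of $\tilde b$ lie in $\{q<c_0\}$, so Lem.~\ref{lem:slow} gives $\delta(\Lambda)\ge1/T_d(N)$.

For the context, let $n=\lceil T_d(N)\log N\rceil$.
If $q(z)\le c_0$, then Lem.~\ref{lem:slow} gives $|z|^{2n}\le N^{-2}\le q(z)$.
Thus $c_0|z|^{2n}\le q(z)$ on all of $\D$.
Lem.~\ref{lem:division} with $b=c_0^{1/2}z^n$ gives $\dist(y,K_{z^{4n}})\le29c_0^{-2}\ip{Qy}y^{1/2}$.
Lem.~\ref{lem:coordinates} and \eqref{eq:Qrisk} turn this into $\cE^{(4n)}(a)\le C\cE_S(a)$.
\qed

\section{Long-Horizon Forecasting}
\label{app:horizon}

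Throughout this appendix $0<d<1/2$.
If a sequence $a$ is supported on $n$ consecutive indices, Fact~\ref{fact:farima} and the row-sum bound for the covariance matrix give
\begin{equation}
 \|a\|_{(d)}\le Cn^d\|a\|_2 .
 \label{eq:support}
\end{equation}

\subsection{The Bayes kernel}
\begin{lemma}
\label{lem:kernel}
We have $\|a^h\|_{(d)}^2\asymp h^{2d-1}$ and $\|a^h\|_2^2\le C/h$.
For $L\ge h$, the part of $a^h$ at lags $j\ge L$ has squared $\|\cdot\|_{(d)}$ norm at most $Ch^{2d}/L$.
\end{lemma}

\begin{proof}
The Wold representation gives $\psi a^h=\sum_{j\ge0}\psi_{h+j}z^j$.
Hence $\|a^h\|_{(d)}^2=\sum_{j\ge h}\psi_j^2\asymp h^{2d-1}$, and
\[
 z^ha^h=1-(1-z)^d\sum_{j<h}\psi_jz^j .
\]
Differentiating and using $(j+1)\psi_{j+1}=(j+d)\psi_j$ gives $(z^ha^h)'=h\psi_hz^{h-1}(1-z)^{d-1}$.
Therefore
\[
 0<a_j^h\le\frac{Ch^d}{(j+1)^d(h+j)} .
\]
This gives the $\ell_2$ bound, because $2d<1$.
By \eqref{eq:support}, the part of $a^h$ on $[n,2n)$ with $n\ge h$ has norm at most $Ch^dn^{-1/2}$.
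Summing over $n=L,2L,4L,\dots$ gives the tail bound.
\end{proof}

\subsection{Comparison with a hierarchical process}
As in the comparison method of \citet{dyson1969}, we replace the stationary covariance by a hierarchical one.
Fix a large integer $k$ and put $\rho=k^{d-1/2}\le1/2$.
For a power $P=k^D$, divide $\{1,\dots,P\}$ into nested blocks of length $k^s$, for levels $0\le s\le D$.
Let $I_s(t)$ be the level-$s$ block containing $t$.
With an independent standard Gaussian $\xi_I$ for each block, define
\[
 Y_t=\sum_{s=0}^D\rho^s\xi_{I_s(t)} .
\]
If $E_s$ denotes averaging over level-$s$ blocks, then for real $\alpha$,
\begin{equation}
 \Var\Bigl(\sum_t\alpha_tY_t\Bigr)=\sum_{s=0}^Dk^{2ds}\|E_s\alpha\|_2^2 .
 \label{eq:hier}
\end{equation}

\begin{lemma}
\label{lem:dominate}
There is $C_2=C_2(d,k)$ such that $Y$ can be realized on $\{1,\dots,P\}$ as $X/C_2+X''$, with $X''$ a Gaussian vector independent of $X$.
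\end{lemma}

\begin{proof}
It suffices to bound $\|\alpha\|_{(d)}^2$ by a constant times \eqref{eq:hier}.
Write $\alpha=E_D\alpha+\sum_{s<D}\alpha^s$, where $\alpha^s=E_s\alpha-E_{s+1}\alpha$.
The term $E_D\alpha$ is handled by \eqref{eq:support}.

The sequence $\alpha^s$ sums to zero on every level-$(s+1)$ block.
Its partial sums therefore satisfy $\|\alpha^s\|_{(1)}\le k^{s+1}\|\alpha^s\|_2$, and H\"older's inequality gives $\|\alpha^s\|_{(2d)}\le k^{2d(s+1)}\|\alpha^s\|_2$.
Put $e_s=k^{ds}\|E_s\alpha\|_2$, so that $k^{ds}\|\alpha^s\|_2\le e_s$.
For $s\le s'$, Cauchy--Schwarz gives
\[
 |\ip{\alpha^s}{\alpha^{s'}}_{(d)}|\le\|\alpha^s\|_{(2d)}\|\alpha^{s'}\|_2\le k^{2d}k^{-d(s'-s)}e_se_{s'} .
\]
Summing over $s$ and $s'$ gives at most $C(d,k)\sum_se_s^2$.
\end{proof}

By placing $X''$ in the seed, a forecaster can read $Y_t$ in place of $X_t$.

\subsection{The counter hierarchy}
Let $\varphi$ be the standard Gaussian density.
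Put $\beta=\varphi(2)\rho$, let $w$ be the least odd integer with $w\ge3/\beta$, and set
\[
 J=\lfloor k/w^2\rfloor,
 \qquad
 K=\lceil2w/J\rceil .
\]
Since $w\asymp k^{1/2-d}$ and $d>0$, for large $k$ we have $J\ge1$ and
\begin{equation}
 K\le\lceil C_3k^{1/2-3d}\rceil,
 \label{eq:K}
\end{equation}
where $C_3$ is absolute.
Divide the integers in $(-w,w)$ into $J$ groups, possibly empty, of size at most $K$.

We define a routine that reads a level-$s$ block and outputs a sign.
At level $0$ it outputs $\sgn Y_t$.
At level $s+1$ it keeps a counter that starts at $0$ and is absorbed at $\pm w$.
The first $w^2J$ sub-blocks form $w^2$ rounds of $J$ slots each, and any remaining sub-blocks are ignored.
In slot $j$ of a round, the routine checks whether the counter lies in group $j$ and has not yet moved in this round.
If so, it runs the level-$s$ routine on that slot and adds the output to the counter.
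Otherwise it ignores the slot.
At the end it outputs the sign of the counter, which is nonzero because $w^2$ is odd.

An unabsorbed counter moves exactly once per round, so its parity shows whether it has moved.
In an ignored slot the state is the counter value.
In an active slot the group is known from the clock, so the state is the position in the group together with the state of the lower routine.
The state counts therefore satisfy $N_0=2$ and $N_{s+1}\le KN_s+2w+1$, whence
\begin{equation}
 N_s\le(2w+1)(s+1)K^s .
 \label{eq:count}
\end{equation}

\begin{lemma}[Uniform response at every level]
\label{lem:response}
Condition on the variables $\xi$ of levels above $s$, and let $\mu_I$ be their contribution to $Y_t$ on a level-$s$ block $I$.
The outputs of the level-$s$ routine on distinct blocks are then independent, with means $\theta_s(\mu_I/\rho^s)$.
The function $\theta_s$ is odd and satisfies
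\[
 0\le\theta_s'\le1,\qquad|\theta_s''|\le1,\qquad\theta_s'\ge\varphi(2)\ \text{ on }[-1,1].
\]
\end{lemma}

\begin{proof}
The output on a block is a function of $Y$ on that block, and it is defined whether or not the routine is run there.
This gives the conditional independence.

Let $\Phi(x)$ be the expected final sign of the absorbed counter after $w^2$ independent steps of mean $x$.
The function $\Phi$ is odd, and it is nondecreasing by monotone coupling.
A negative output requires the unabsorbed walk either to reach $-w$ or to end below zero.
At mean $\beta$, the gambler's ruin formula and Hoeffding's inequality bound this probability by $e^{-2\beta w}+e^{-\beta^2w^2/2}<1/4$.
Thus $\Phi(\beta)\ge1/2$.

The slot used in a round is determined by earlier rounds.
So, given the levels above $s$, the steps of a level-$(s+1)$ counter are independent with a common mean.
Averaging over the Gaussian variable of the block itself gives
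\[
 \theta_s=\phi_s*\varphi,
 \qquad
 \phi_0=\sgn,
 \qquad
 \phi_{s+1}(x)=\Phi(\theta_s(\rho x)).
\]
By induction, $\phi_s$ is odd, nondecreasing, and bounded by $1$ in absolute value.
The upper bounds on the derivatives follow from $\int|\varphi'|\le1$ and $\int|\varphi''|\le1$.

If $\phi_s(1)\ge1/2$, then for $|x|\le1$,
\[
 \theta_s'(x)=\int\varphi(x-y)\dd\phi_s(y)\ge\varphi(2)\{\phi_s(1)-\phi_s(-1)\}\ge\varphi(2).
\]
This gives $\theta_s(\rho)\ge\beta$, and hence $\phi_{s+1}(1)\ge\Phi(\beta)\ge1/2$.
Since $\phi_0(1)=1$, the bound holds at every level.
\end{proof}

\subsection{From signs to forecasts}
\begin{proposition}
\label{prop:upper}
Fix $\eps,\vartheta>0$.
For all large $L$ and every real kernel $a$ supported on $\{0,\dots,L-1\}$, there is a deterministic forecaster with periodic updates such that $\cE_S(a)\le\eps L^{2d}\|a\|_2^2$.
It has at most $CL^{1/2-3d+\vartheta}$ states if $d\le1/6$, and at most $C\log L$ states if $d>1/6$, where $C=C(d,\eps,\vartheta)$.
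\end{proposition}

\begin{proof}
If $d>1/6$, use \eqref{eq:K} to choose $k$ with $K=1$.
Otherwise choose $k$ with $K\le k^{1/2-3d+\vartheta/2}$.
In the estimates below, $C$ depends only on $d$ and $k$.
Let $\eta\in(0,1)$ and an integer $j\ge1$ be fixed later.
For large $L$, choose levels $0\le s<s'<D$ with
\[
 \eta L/k<k^{s'}\le\eta L,
 \qquad s=s'-j,
 \qquad L/\eta\le P=k^D<kL/\eta .
\]
On $\{1,\dots,P\}$ the forecaster runs the level-$s$ routine on each level-$s$ block in turn and stores all the outputs.
There are $P/k^s\le k^{j+2}/\eta^2$ of them, a number bounded independently of $L$.
Since $s\le\log_kL$, the state count follows from \eqref{eq:count}.

\emph{Bias.}
Let $\cH$ be generated by the variables $\xi$ of levels above $s'$, and put $\mu_t=\E[Y_t\mid\cH]$.
Define $\theta(x)=\E\theta_s(x+\zeta)$, where $\zeta$ is a centered Gaussian of variance $\sum_{l=1}^j\rho^{2l}\le1/3$.
By Lem.~\ref{lem:response}, $\theta(0)=0$, $|\theta''|\le1$, and $\theta'(0)\ge\varphi(2)/2$.
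Let $\widehat Y_t$ be $\rho^s/\theta'(0)$ times the output on $I_s(t)$.
Then
\[
 \E[\widehat Y_t\mid\cH]=\frac{\rho^s\theta(\mu_t/\rho^s)}{\theta'(0)}=\mu_t+O(\mu_t^2/\rho^s).
\]
The variable $\mu_t$ is Gaussian with variance at most $\rho^{2s'}$, so the remainder has $L_2$ norm at most $C\rho^{s'+j}$.

\emph{Variance.}
Let $\alpha$ be a real vector supported on at most $L$ times.
As in \eqref{eq:hier},
\[
 \Var\Bigl(\sum_t\alpha_tY_t\Bigm|\cH\Bigr)\le\sum_{l\le s'}k^{2dl}\|\alpha\|_2^2\le Ck^{2ds'}\|\alpha\|_2^2 .
\]
The same bound holds for $\widehat Y$, by the law of total variance.
Indeed, given all levels above $s$ the outputs are independent signs, and they contribute at most $C\rho^{2s}k^s\|\alpha\|_2^2=Ck^{2ds}\|\alpha\|_2^2$.
The corresponding conditional mean has derivative at most $C\rho^l\sum_{t\in I}|\alpha_t|$ in the variable $\xi_I$ of a level-$l$ block $I$.
By the Gaussian Poincar\'e inequality, its variance given $\cH$ is at most $C\sum_{s<l\le s'}k^{2dl}\|\alpha\|_2^2$.

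Combining bias and variance, and using $\|\alpha\|_1\le\sqrt L\|\alpha\|_2$, we get
\begin{equation}
 \E\Bigl(\sum_t\alpha_t(\widehat Y_t-Y_t)\Bigr)^2
 \le CL^{2d}\|\alpha\|_2^2\,\bigl\{\eta^{2d}+\rho^{2j}/\eta\bigr\}.
 \label{eq:error}
\end{equation}

\emph{Readout.}
At a time $t\ge L$, output $C_2\sum_ua_{t-u}(\widehat Y_u-X_u'')$, where $u$ ranges over the completed level-$s$ blocks.
Since $X=C_2(Y-X'')$, the error on these blocks is controlled by \eqref{eq:error}.
The omitted incomplete block contributes at most $Ck^{2ds}\|a\|_2^2\le C\eta^{2d}L^{2d}\|a\|_2^2$, by \eqref{eq:support}.
At times $t<L$, output zero.
These times form a fraction at most $\eta$ of the period, and each has risk at most $CL^{2d}\|a\|_2^2$.
Choosing first $\eta$ small and then $j$ large makes the average risk over $\{1,\dots,P\}$ at most $\eps L^{2d}\|a\|_2^2$.

This bound is an average over the seed $X''$, so some fixed value of $X''$ also satisfies it.
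Use that value and restart every $P$ steps.
By stationarity, every period has the same risk.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:horizon}}
\emph{Upper bounds.}
By Lem.~\ref{lem:kernel}, truncating $a^h$ at a sufficiently large constant multiple $L$ of $h$ costs at most $\frac\eps4\|a^h\|_{(d)}^2$.
The truncated kernel $a$ satisfies $L^{2d}\|a\|_2^2=O(\|a^h\|_{(d)}^2)$.
Prop.~\ref{prop:upper}, with a sufficiently small accuracy parameter, estimates $X_t(a)$ with risk at most $\frac\eps4\|a^h\|_{(d)}^2$.
The triangle inequality gives the required risk, and $\vartheta>0$ was arbitrary.

\emph{Lower bounds.}
By \eqref{eq:white}, the variables $X_{t+h}$ and $2\sum_{j=0}^{t-1}\gamma(h+j)Z_{t-j}$ have the same covariances with $X_1,\dots,X_t$.
They therefore have the same conditional expectation given $(X_1,\dots,X_t,R)$, and hence given $(S_t,R)$.
Apply Thm.~\ref{thm:info} with seed $(R,X')$.
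Whenever $p(1-2d)>1$,
\[
 \bigl(\E\,\E[X_{t+h}\mid S_t,R]^2\bigr)^{1/2}
 \le2\Gamma_p(N)\Bigl(\sum_{j\ge h}\gamma(j)^p\Bigr)^{1/p}
 \le C_p\Gamma_p(N)\,h^{2d-1+1/p}.
\]
The risk at time $t$ is $\|a^h\|_{(d)}^2$ minus the square of the left side.
So $\cE_S(a^h)\le\eps\|a^h\|_{(d)}^2$ forces $\Gamma_p(N)\ge c\,h^{1/2-d-1/p}$.
For $d<1/6$, the choice $p=3$ gives $N\ge c\,h^{1/2-3d}$.
For every $d<1/2$, the choice $p=4/(1-2d)$ gives $N\ge c\log h$.
\qed

\subsection{Proof of Corollary~\ref{cor:sharp}}
Take $\eps=1/(16A)$, let $h$ be the largest horizon with $N_\eps(h)\le N$, and let $S$ be a corresponding forecaster.
Thm.~\ref{thm:horizon} gives the stated growth of $h$.
Either hypothesis in the corollary supplies a kernel $v$ with $\|a^h-v\|_{(d)}\le\frac14\|a^h\|_{(d)}$.

\emph{Context.}
Suppose only that $\|a^h-v\|_{(d)}\le\frac12\|a^h\|_{(d)}$ and that $v$ is supported on $\{0,\dots,L-1\}$.
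Put $G(z)=\sum_{j<L}\gamma(h+j)z^j$.
Then $\ip{a^h}v_{(d)}=\int_\T G\bar v$, so
\[
 \tfrac12\|a^h\|_{(d)}^2\le|\ip{a^h}v_{(d)}|\le\|G\|_{(-d)}\|v\|_{(d)}\le\tfrac32\|G\|_{(-d)}\|a^h\|_{(d)} .
\]
Since $\gamma$ is positive and decreasing, summation by parts gives $|G(z)|\le\gamma(h)\min\{L,2/|1-z|\}$ on $\T$.
Hence $\|G\|_{(-d)}\le Ch^{2d-1}L^{1/2-d}$.
Comparison with $\|a^h\|_{(d)}\asymp h^{d-1/2}$ gives $L\ge ch$.

\emph{Margin.}
Let $v$ be a combination of $\kappa_{\lambda_1},\dots,\kappa_{\lambda_r}$ with $1-|\lambda_i|\ge\delta$.
This span contains $\cJ v$.
It has the orthonormal basis $e_i=b_{i-1}\kappa_{\lambda_i}$, where $b_{i-1}$ is the Blaschke product with zeros $\lambda_1,\dots,\lambda_{i-1}$.
On $\T$ we have $|e_i'/e_i|\le2r/\delta$, so $\|(\cJ v)'\|_2\le2r^{3/2}\delta^{-1}\|\cJ v\|_2$.
By Lem.~\ref{lem:coordinates}, the part of $v$ at lags $j\ge L$ has norm
\[
 \|U^{*L}v\|_{(d)}\le C\|U^{*L}\cJ v\|_2\le\frac CL\|(\cJ v)'\|_2\le\frac{Cr^{3/2}}{\delta L}\|v\|_{(d)} .
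\]
For $L$ a large constant multiple of $r^{3/2}/\delta$, the truncation of $v$ is within $\frac12\|a^h\|_{(d)}$ of $a^h$.
The context bound then gives $r^{3/2}/\delta\ge ch$.
\qed

\end{document}
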